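# How Much Must a Study Publish? Sharp Limits on Replacing Raw Data in Intervention Targeting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for deciding whom to treat are mostly written for raw study data, yet policymakers usually see only published summaries. We determine how long a publication must be to close this gap. Consider a study with Gaussian effect estimates, a public design and known variances, and an audience of readers whose targeting procedures are arbitrary but known in advance. We construct one table of $G$ pre-specified weighted effects from which each reader simulates a dataset and runs her procedure unchanged. For every true effect function, the audience's average change in treatment probabilities is bounded in terms of $G$, the fractions treated, and the signal-to-noise ratio $\rho$ of the heterogeneity. The bound does not otherwise depend on the sample size or the number of covariates, and it is tight up to a universal constant. For large $\rho$, and readers with at most $e^{\rho^2}$ candidates per treatment slot, the worst-case normalized loss of effectiveness approaches $\Phi(\rho-\sqrt{2\ln G})$. Thus about $e^{\rho^2/2}$ rows are necessary and sufficient. If the study may instead publish a code based on a public random seed, then $O(\rho^2/\varepsilon^2)$ bits give loss $\varepsilon$ at total signal $\rho\ge1$ and fixed fractions treated. This order is optimal when half the candidates are treated.

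*Key words:* intervention effectiveness, summary statistics, approximate sufficiency, synthetic data

## 1. Introduction

A hospital with 200 places in a care program and 1,000 eligible patients would like to enroll those who benefit most. Many methods address this task, and nearly all of them take the records of a randomized trial as input. The hospital typically has only the journal article.

Gupta et al. (2020) formalized targeting from published evidence and proposed a robust optimization model for it. They gave two reasons for setting raw-data methods aside. Privacy rules keep the records out of reach, and a trial sized to detect an average effect says little about heterogeneity. Their work treats the contents of the article as given. This leaves a prior question open: what would a study have to publish for its readers to lose nothing by not seeing the data?

Classical sufficiency is discouraging. When the effect function is unrestricted, the minimal sufficient statistic is the entire vector of unit-level estimates.

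We show that the second obstacle identified by Gupta et al. removes much of the first. When the signal in the heterogeneity is bounded, every procedure responds to the truth through boundedly many linear statistics, up to a small error. This holds for a causal forest, a neural network or a committee's protocol, and it requires no smoothness, sparsity or prior. The statistics can be found by running the procedures on simulated noise. Once they are published, readers can fill in the rest of the dataset with fresh noise.

Our contributions are as follows. The first three concern Gaussian studies with a public design, and all concern procedures fixed in advance.

1. **One table serves an audience.** A single table reproduces the treatment probabilities of any number of readers, on average over readers. The guarantee holds for every effect function, with an error that depends on its signal (Theorem 1).
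2. **We find the worst-case loss.** We determine it up to a universal constant at every signal level, and exactly in the large-signal limit (Theorems 2 and 3). No procedure is harder to serve than a search for one effect modifier among many.
3. **A table with the optimal exponent can be computed.** It takes polynomially many black-box runs and one eigendecomposition (Theorem 4).
4. **Codes are exponentially shorter than tables.** With a public seed, a number of bits proportional to the information in the study suffices (Theorem 5).
5. **The method extends beyond Gaussian data.** We give a distribution-free version for trials whose blinded records are available, and a differentially private version for small departures from a known law (Theorems 6 and 7).

### 1.1. Connections to Existing Literature

Work on decisions from published evidence takes the summaries as given and restricts the effect function (Gupta et al. 2020, Ishihara and Kitagawa 2021, Shi et al. 2026). We choose the summaries and leave the form of the effect function free. The view of a report as a message to a heterogeneous audience comes from Andrews and Shapiro (2021). Our Gaussian model is standard; see Koch et al. (2026).

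The closest statistical result is that of Janssen (2000). He showed that the power of any test is nearly flat on bounded alternatives *orthogonal* to some finite-dimensional subspace, with a dimension bound that grows like $e^{\rho^2}$. This does not control alternatives with components both inside and outside the subspace, so it does not allow the data to be replaced. Our guarantee covers all alternatives and whole allocations, and it has the optimal exponent $\rho^2/2$.

In property testing, Blais and Yoshida (2019) and Dwork and Tankala (2026) show that properties testable from few samples depend approximately on the averages over a partition. Their partitions have size doubly exponential in the sample size. Hayashi and Tan (2018) approximate the law of a whole dataset, at a cost proportional to the parameter dimension. Neither quantity appears in our bounds.

We borrow several techniques. The greedy step behind Theorem 1 is the entropy form (Tao 2006) of the weak regularity argument of Frieze and Kannan (1999). Theorem 4 uses average gradient outer products (Samarov 1993). Theorem 5 combines a minimax-and-sampling argument like that of Trevisan et al. (2009) with the idea of message compression (Harsha et al. 2010). Theorem 7 uses the privacy of posterior sampling (Dimitrakakis et al. 2014, Wang et al. 2015).

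## 2. Model Setup

### 2.1. Study Population and Evidence

The study has $S$ units, such as strata or matched pairs, with public covariates $\mathbf x^s$. Unit $s$ gives an independent Gaussian estimate of its causal effect, with known variance. After standardizing, the raw data are
$$Y\sim N(\theta,I_S),\qquad \theta\in\mathbb R^S\text{ unknown and unrestricted.}$$

The *base report* is the orthogonal projection of $Y$ onto a fixed subspace $V$. The leading example is the estimated average effect; $V=\{0\}$ is also allowed. The *residual signal* is
$$\rho(\theta)=\operatorname{dist}(\theta,V).$$
Suppose variances are equal and the base report is the average effect. Then $\rho(\theta)$ is the study's expected $z$-score times the coefficient of variation (CV) of the effects. In a study sized to detect the average effect, it therefore stays bounded as $S$ grows, provided the CV does.

**Definition 1.** A *row* is a weighted effect $\langle a,Y\rangle$ with $a\in V^\perp$. A *table with $G$ rows* consists of the base report and at most $G$ rows. The weights may depend on the base report and on independent randomization, but not otherwise on $Y$. The table's *synthetic dataset* is
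$$\tilde Y=\Pi Y+(I-\Pi)\xi,$$
where $\Pi$ projects onto the span of $V$ and the weights, and $\xi\sim N(0,I_S)$ is fresh noise.

Anyone holding the table can generate $\tilde Y$.

### 2.2. Candidate Populations

An *audience* is a finite set of readers $h$ with weights $\omega_h>0$ summing to one. Reader $h$ has $C_h$ candidates and $K_h$ treatment slots. Her *procedure* is any measurable, possibly randomized, map from datasets to sets of $K_h$ candidates. It may use her own data and obey any side constraints. To permit empty slots, include $K_h$ dummy candidates with zero effect.

Following Gupta et al. (2020), treating candidate $c$ yields $r_c\delta_c$, a reward times a causal effect. Our upper bounds assume no link between these effects and $\theta$.

The audience has *selectivity at most* $H>0$ if
$$\sum_h\omega_h\ln(C_h/K_h)\le H .$$
For a dataset $y$, define two probability distributions on pairs $(h,c)$:
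$$p_y(h,c)=\frac{\omega_h}{K_h}\,\mathbb P(h\text{ treats }c\mid y),\qquad u(h,c)=\frac{\omega_h}{C_h}.$$
Since $p_y(h,c)/u(h,c)\le C_h/K_h$,
$$\mathrm{KL}(p_y\|u)\le H\quad\text{for every }y.\tag{1}$$

### 2.3. Measuring the Loss

Write $\|x\|_{\rm TV}=\frac12\sum_j|x_j|$. For any method of producing synthetic data $\tilde Y$, define
$$\operatorname{gap}(\theta)=\big\|\mathbb E_\theta\, p_Y-\mathbb E_\theta\, p_{\tilde Y}\big\|_{\rm TV}.$$
This is the share of treatment probability that moves between candidates, averaged over readers.

Let $W_h$ and $\tilde W_h$ be reader $h$'s expected effectiveness with raw and synthetic data. Let $R_h=\max_c r_c\delta_c-\min_c r_c\delta_c$ over her candidates. With the convention $0/0=0$,
$$\sum_h\omega_h\frac{|W_h-\tilde W_h|}{K_hR_h}\le\operatorname{gap}(\theta).\tag{2}$$
For a single reader, a uniform bound on the gap therefore preserves worst-case expected effectiveness and worst-case regret over an uncertainty set, and the Bayes value under any prior on that set.

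## 3. Pre-Specified Tables

Our benchmark is a simple guessing problem. Exactly one of $n$ orthogonal covariates modifies the effect, with signal $\rho$, and we must guess the sign of the modification. The best success probability is $(1+v(\rho,n))/2$, where
$$v(\rho,n)=\mathrm{TV}\Big(\frac1n\sum_{j=1}^nN(\rho e_j,I_n),\ \frac1n\sum_{j=1}^nN(-\rho e_j,I_n)\Big).$$
Adding noise cannot increase total variation, so $v$ is nondecreasing in $\rho$.

### 3.1. Performance Guarantee

**Theorem 1 (A Short Table Replaces the Raw Data).** *Fix a study as in Section 2.1, an audience with selectivity at most $H$, and an integer $G\ge0$. Put $n_*=2(G+1)/H$. There is a table with $G$ rows such that, for every $\theta\in\mathbb R^S$, with $\rho=\rho(\theta)$:*

*(a) $\operatorname{gap}(\theta)\le4\,v(\rho,n)$ for every positive integer $n\le n_*$;*

*(b) $\operatorname{gap}(\theta)\le\sqrt{(e^{\rho^2}-1)/n_*}$;*

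*(c) $\operatorname{gap}(\theta)\le\varepsilon+\Phi\big(\rho/2-\ln(\varepsilon^2n_*)/\rho\big)$ for every $\varepsilon>0$, if $\rho>0$.*

The table does not depend on $\rho$, so no radius has to be guessed. To build it, feed the readers pure noise and draw one treated candidate at random. Keep adding rows that are informative about that candidate's identity. By (1), the total information is at most $H$, so the process soon stops. Under any true effect, the likelihood ratio is a function of just one further row, and that row is nearly uninformative.

**Remark 1 (The Table Must Depend on the Audience).** Take equal variances, the average effect as base report, and any $G<S-1$ fixed rows. Some $\theta$ with $|\theta|=\rho$ is orthogonal to the whole table, so the table cannot distinguish $\theta$ from $-\theta$. Consider a reader choosing between two units with different effects. With raw data she is right with probability $\Phi(\rho)$. With the table she is right with probability at most $1/2$ under one of the two signs.

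### 3.2. The Guarantee Is Tight

For lower bounds we let readers use *any* rule based on the table. Let the base report be the average effect, and define
$$\Delta(\rho,G,H)=\sup_{\text{study, audience}}\ \inf_{\text{table, rules}}\ \sup_{\text{effects}}\ \sum_h\omega_h\frac{W_h-\tilde W_h}{K_hR_h}.$$
Here the audience has selectivity at most $H$, the table has $G$ rows, the residual signal is at most $\rho$, and $\tilde W_h$ refers to the table-based rule.

**Theorem 2 (Worst-Case Loss at Every Signal Level).** *For all $\rho>0$ and all positive integers $m$ and $n$,*
$$10^{-4}\,v(\rho,n)\ \le\ \Delta(\rho,\,mn,\,m\ln2)\ \le\ 4\,v(\rho,n).$$

Thus, up to constants, table length and selectivity matter only through their ratio.

**Theorem 3 (Exact Threshold).** *If $\rho\to\infty$ and $\rho-\sqrt{2\ln G}\to x\in\mathbb R$, then $\Delta(\rho,G,\rho^2)\to\Phi(x)$.*

The limit is the asymptotic power of a Bonferroni scan over $G$ disjoint subgroups. Both lower bounds hold with one reader, unit rewards, a treatment that harms nobody, and identical study and candidate populations.

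### 3.3. Computing a Table

Let $Q=\sum_h\omega_hC_h/K_h$ and $\langle p,q\rangle_u=\sum_jp(j)q(j)/u(j)$. Choose a signal bound $\bar\rho>0$, and put $\rho_1=\sqrt{1+\bar\rho^2}$ and $t=\bar\rho^2/\rho_1^2$. Given the base report $y_0$, proceed as follows.

1. Draw independent standard Gaussian vectors $\xi_0,\xi,\xi'$ in $V^\perp$.
2. Run the readers on $y_0+\sqrt t\,\xi_0+\sqrt{1-t}\,\xi$. Run them again, with fresh internal randomness, with $\xi'$ in place of $\xi$. Let $\hat p$ and $\hat p'$ put mass $\omega_h/K_h$ on each pair treated in the respective run.
3. Average $\langle\hat p,\hat p'\rangle_u\,(\xi\xi'^\top+\xi'\xi^\top)/2$ over $4S^2(G+1)^2$ independent repetitions.
4. Use eigenvectors for the $G$ largest eigenvalues of this average as the row weights.

If $G\ge\dim V^\perp$, publish $Y$ instead. The number of runs is therefore polynomial in $S$.

**Theorem 4 (Black-Box Construction).** *Let $0<\varepsilon<1$ and $\eta=\varepsilon/(\sqrt Q\,\rho_1^2)$. If*
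$$G+1\ge\frac2{\eta^2}\exp\Big(\frac{\rho_1^2}2+\rho_1\sqrt{2\ln(1/\eta)}\Big),$$
*then this randomized table has $\operatorname{gap}(\theta)\le\varepsilon$ whenever $\rho(\theta)\le\bar\rho$.*

For fixed $Q$ and $\varepsilon$, the requirement is $G=\exp((\frac12+o(1))\bar\rho^2)$.

### 3.4. Case Study: Orders of Magnitude

The application in Gupta et al. (2020) has 951 candidates, 200 slots and a $z$-score near 2.7. With dummy candidates, $H\approx1.75$. If the CV is 0.3, Theorem 1(b) gives a gap below 0.1 with 81 rows. If it is 0.55, the bound calls for 706 rows. For that study of 252 patients, these bounds offer little or no compression. However, the same row counts serve a trial of a million patients with the same $z$-score and CV.

## 4. Codes

The exponential cost in Theorem 3 comes from fixing linear statistics in advance. We now let the study examine all of its data before deciding what to say.

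**Definition 2.** In a *$b$-bit code*, a public random seed, independent of the data, determines a library of $2^b$ synthetic datasets. The study publishes the index of one of them, and readers use it as $\tilde Y$. The expectations in the gap include the seed.

**Theorem 5 (Optimal Order of Code Length).**

*(a) Let $\{P_\theta\}$ be any family of laws for the raw data that is totally bounded in total variation. Suppose $\mathrm{KL}(P_\theta\|P_0)\le\mathcal I$ for all $\theta$ and some law $P_0$. For every audience with selectivity at most $H$ and every $b\ge1$, there is a $b$-bit code with*
$$\sup_\theta\operatorname{gap}(\theta)\le9\sqrt{\frac{\max(H,1)\,(1+\mathcal I)}b}.$$

*(b) For every $\rho>0$ and $b\ge1$, there is a Gaussian study and a reader with $K/C=1/2$ with the following property. Every rule based on a $b$-bit message and a public seed has*
$$\frac{W-\tilde W}{KR}\ge\frac1{30}\min\Big(1,\frac\rho{\sqrt b}\Big)$$
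*for some $\theta$ with $|\theta|\le\rho$.*

For the Gaussian ball $|\theta|\le\rho$ we have $\mathcal I=\rho^2/2$. So for $\rho\ge1$, small $\varepsilon$ and half budgets, the worst-case code length is of order $\rho^2/\varepsilon^2$. Part (a) also allows unknown covariate and baseline distributions, which are paid for through $\mathcal I$.

## 5. Extensions of the Base Model

In this section the raw data are $S$ independent records $O_1,\dots,O_S$ with values in finite sets. We fix a product law $P_0$ with full support.

### 5.1. Tables of Test Verdicts

A *verdict* is one bit of the form $\mathbb 1\{\sum_s\phi_s(O_s)>0\}$, where each $\phi_s$ takes values in $[-\infty,\infty)$. Synthetic data are drawn from $P_0$ conditionally on the published verdicts.

**Theorem 6 (Finite-Sample Tables).** *Fix an audience with selectivity at most $H$.*

*(a) There are at most $G$ verdicts such that, for every product law $P$ with $L=dP/dP_0$ and every $t>0$,*
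$$\operatorname{gap}(P)\le P(L>t)+\sqrt{2Ht/(G+1)}.$$

*(b) Consider i.i.d. patients with finite-valued covariates and outcomes, assigned to arms by fair coins. Suppose the blinded records, meaning everything except the arm labels, are available. One can choose at most $G$ verdicts from the blinded records with the following property. For every patient distribution and every $\varepsilon\in(0,1)$, redrawing the labels uniformly subject to those verdicts gives gap at most $\varepsilon$ if*
$$G+1\ge8H\varepsilon^{-2}\exp\big(\mathcal I+2\sqrt{\mathcal I/\varepsilon}\big),$$
*where $\mathcal I$ is the mutual information between the labels and the blinded records.*

Part (b) is a statement about pre-specification and offers no confidentiality. It says that any unblinded analysis can be imitated by tests fixed at the blinded review.

### 5.2. Privacy

A release is *$\alpha$-differentially private* if changing one record changes the probability of each output by a factor of at most $e^\alpha$.

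**Theorem 7 (Private Synthetic Data for Small Effects).** *Fix an audience with selectivity at most $H$ and $\tau>0$. Consider all product laws $P$ whose marginals satisfy $|\ln(P_s(o)/P_{0,s}(o))|\le\tau$ for all $s$ and $o$. For every $\alpha\ge4\tau$, there is an $\alpha$-differentially private synthetic dataset with $\operatorname{gap}(P)\le2\sqrt{H\tau/\alpha}$ for all such $P$.*

This bound involves neither the sample size nor the total signal.

## 6. Conclusion

For procedures known in advance, the length of a publication that can stand in for raw data is governed by the study's signal and the readers' selectivity. In Gaussian studies, the worst-case cost is exponential in the squared signal for pre-specified tables and linear in it for codes.

The guarantees concern treatment probabilities and expected effectiveness, averaged over readers. They do not reproduce the particular list that one raw dataset would have produced. Theorems 1–4 require a public design, so they do not remove the need to know who was studied. Theorems 5 and 7 are existence results, and efficient versions remain open.

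# Proofs

## EC.1. Two Lemmas

For an integrable random variable $f\ge0$ and a real number $n>0$, define
$$\Lambda(f;n)=\sup\{\mathbb E[fD]:\ 0\le D\le1,\ \mathbb ED^2\le1/n\}.$$
We may replace $D$ by $\mathbb E[D\mid f]$, so $\Lambda$ depends only on the law of $f$. For $\zeta\sim N(0,1)$ and $\rho>0$, put
$$L_\rho=e^{\rho\zeta-\rho^2/2},\qquad w_\rho=e^{-\rho^2/2}\sinh(\rho\zeta),\qquad\ell(\rho,n)=\Lambda(|w_\rho|;n).$$
Then $\mathbb Ew_\rho^2=\sinh(\rho^2)$. If $w_1,\dots,w_n$ are independent copies of $w_\rho$, then $v(\rho,n)=\frac1n\mathbb E|\sum_jw_j|$.

**Lemma EC.1.**

*(a) If $n'\le n$, then $\Lambda(f;n)\le\Lambda(f;n')\le\sqrt{n/n'}\,\Lambda(f;n)$.*

*(b) If $L\ge0$, $\mathbb EL=1$ and $t>0$, then $\Lambda(L;n)\le\mathbb E[L;L>t]+\sqrt{t/n}$. Moreover $\mathbb E[L_\rho;L_\rho>t]=\Phi(\rho/2-(\ln t)/\rho)$, which increases with $\rho$ when $t\ge1$.*

*(c) For positive integers $n$, $v(\rho,n)\le\ell(\rho,n)\le2v(\rho,n)$.*

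*(d) If $\rho^2\le2\ln n$, then*
$$\ell(\rho,n)\ge\Big(\Phi(2\rho)-\frac12\Big)\frac{e^{\rho^2/4}}{\sqrt n}\ge\frac{\rho\,e^{\rho^2/8}}{6\sqrt n}.$$

Up to constants, (c) is a classical estimate for independent sums (Johnson and Schechtman 1989). We give a direct proof.

*Proof.* (a) The first inequality is immediate. For the second, multiply a feasible $D$ by $\sqrt{n'/n}$.

(b) Split according to whether $L>t$. On $\{L\le t\}$, use Cauchy–Schwarz and $\mathbb E[L^2;L\le t]\le t$. The formula follows by shifting the mean of $\zeta$ to $\rho$.

(c) The signs $s_j$ of the $w_j$ are uniform and independent of the magnitudes. Hence
$$nv\le\mathbb E\|w\|_2=n\,\mathbb E[|w_1|D],\qquad D=|w_1|/\|w\|_2 .$$
Since $\mathbb ED^2=1/n$, we get $v\le\ell$.

Conversely, let $D$ be a feasible function of $|w_\rho|$, and let $D_j$ be the same function of $|w_j|$. By independence and symmetry,
$$nv\ge\mathbb E\Big[\Big(\sum_jw_j\Big)\sin\Big(\sum_js_jD_j\Big)\Big]=n\,\mathbb E[|w_\rho|\sin D]\,(\mathbb E\cos D)^{n-1}.$$
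Now $\sin D\ge D\sin1$ and $(\mathbb E\cos D)^{n-1}\ge(1-\frac1{2n})^{n-1}\ge e^{-1/2}$. Since $e^{-1/2}\sin1>1/2$, we get $\ell\le2v$.

(d) Take $D=e^{\rho^2/4}n^{-1/2}\,\mathbb 1\{|\zeta|\ge\rho\}$. It is feasible because $\mathbb P(|\zeta|\ge\rho)\le e^{-\rho^2/2}$. Also
$$\mathbb E[|w_\rho|;|\zeta|\ge\rho]=\Phi(2\rho)-\tfrac12\ge\Phi(\rho/2)-\tfrac12\ge\frac{\rho\,e^{-\rho^2/8}}{2\sqrt{2\pi}}.\qquad\square$$

**Lemma EC.2.** *Let $Y\sim P_0$, let $p_y$ satisfy (1), and let $\mathcal T$ be a countable family of statistics. There is a list $T$ of at most $G$ members of $\mathcal T$ with the following property. Put $\bar p=\mathbb E_0[p_Y\mid T]$. For every $T'\in\mathcal T$ and every integrable function $f$ of $T'$,*
$$\big\|\mathbb E_0[f\,(p_Y-\bar p)]\big\|_{\rm TV}\le\Lambda(|f|;n_*),\qquad n_*=2(G+1)/H.$$

*Proof.* Given $Y$, draw $J\sim p_Y$. By (1), $I(J;Y)\le H$. Start with an empty list $T$. While some $T'$ has $I(J;T'\mid T)>H/(G+1)$, append the first such $T'$. By the chain rule, $G+1$ steps would give $I(J;Y)>H$. So the process stops after at most $G$ steps.

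Now fix $T'$. Put $p'=\mathbb E_0[p_Y\mid T,T']$ and $D=\|p'-\bar p\|_{\rm TV}\in[0,1]$. Pinsker's inequality gives
$$\mathbb E_0D^2\le\tfrac12I(J;T'\mid T)\le1/n_*.$$
Finally, $\mathbb E_0[f(p_Y-\bar p)]=\mathbb E_0[f(p'-\bar p)]$, whose norm is at most $\mathbb E_0[|f|D]$. $\square$

## EC.2. Proofs for Section 3

**Proof of Theorem 1.** Write $Y=Y_0+Z$ with $Y_0\in V$ and $Z\in V^\perp$. The two parts are independent. The vector $Z$ is standard Gaussian on $V^\perp$, shifted by a vector $\theta_1$ with $|\theta_1|=\rho$.

Fix $Y_0=y_0$. Apply Lemma EC.2 to $z\mapsto p_{y_0+z}$, with $P_0$ the standard Gaussian law on $V^\perp$. Let $\mathcal T$ consist of the rows $\langle a,\cdot\rangle$, with $a$ in a fixed countable dense subset of $V^\perp$. The conditional informations are measurable in $y_0$ by Fubini's theorem, so the selected weights are measurable too.

Under $P_0$, the conditional law of $Z$ given the selected rows is the one used in Definition 1. Let $L=\exp(\langle\theta_1,Z\rangle-\rho^2/2)$. The gap conditional on $y_0$ is then
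$$g=\|\mathbb E_0[L(p_Y-\bar p)]\|_{\rm TV}=\|\mathbb E_0[(L-c)(p_Y-\bar p)]\|_{\rm TV}$$
for any constant $c$. If $\theta_1$ lies in the dense set, Lemma EC.2 gives $g\le\Lambda(|L_\rho-c|;n_*)$.

For (a), take $c=e^{-\rho^2/2}$. Since $|e^x-1|\le2|\sinh x|$, we have $|L_\rho-c|\le2|w_\rho|$. Lemma EC.1(a) and (c) give $g\le2\ell(\rho,n)\le4v(\rho,n)$.

For (b), take $c=1$ and use Cauchy–Schwarz with $\operatorname{Var}L_\rho=e^{\rho^2}-1$.

For (c), take $c=0$ and use Lemma EC.1(b) with $t=\varepsilon^2n_*$.

Both $g$ and the bounds are continuous in $\theta_1$, so the bounds extend to all $\theta_1$. Averaging over $y_0$ completes the proof, by convexity of the norm. $\square$

**Proof of Theorem 2.** The upper bound follows from Theorem 1(a), inequality (2) and the monotonicity of $v$, because $n_*\ge n$.

For the lower bound, put $\eta=1/100$, $n'=128n/\eta^2$ and $N=mn'$. Assume first that $\rho^2\le2\ln n'$.

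*The instance.* There is one study unit, with variance one, and one candidate for each $x\in\{\pm1\}^N$. The budget is $K=2^{N-m}$, so the selectivity is $m\ln2$. The effect function is $a(1+\sigma x_j)$, where $a=\rho2^{-N/2}$. The index $j$ and the sign $\sigma$ are unknown.

The vectors $e_j=2^{-N/2}(x_j)_x$ are orthonormal and orthogonal to constants, and $\theta_1=\sigma\rho e_j$. Let $\mu_j$ be the mean of $x_j$ over the treated set. Effectiveness is $Ka(1+\sigma\mu_j)$ and $R=2a$. The normalized loss is therefore half the loss in $\mathbb E[\sigma\mu_j]$.

Call the average of $\mathbb E[\sigma\mu_j]$ over uniform $(j,\sigma)$ the *score* of a rule. Let $\mathbb E_0$ refer to the constant effect $a$, and put $w_j=e^{-\rho^2/2}\sinh(\rho\langle e_j,Y\rangle)$. A change of measure gives
$$\text{score}=\frac1N\sum_j\mathbb E_0[w_j\mu_j].\tag{EC.1}$$

*Raw data.* Divide the indices into $m$ blocks of size $n'$. Treat $x$ if $\sum_{j\in B}w_jx_j>0$ for every block $B$. Almost surely this selects exactly $K$ candidates. For $j\in B$,
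$$\mu_j=\mathbb E_x\Big[x_j\operatorname{sign}\sum_{i\in B}w_ix_i\Big].$$
By (EC.1), the score is $v(\rho,n')\ge\ell(\rho,n')/2$.

*A table.* Every set of $K$ candidates satisfies
$$\sum_j\mu_j^2\le2m.\tag{EC.2}$$
This is Chang's inequality, with the following proof (Impagliazzo et al. 2014). The uniform law on the set has divergence $m\ln2$ from the uniform law on the cube. That divergence is at least the sum of the marginal divergences, and the $j$th of these is at least $\mu_j^2/2$.

The base report is independent of the residual data, and its law does not depend on $(j,\sigma)$. Condition on it and on any randomization. The rule then sees only $PY$, for a fixed projection $P$ onto a subspace of $V^\perp$ of dimension at most $mn$. Call $j$ *heavy* if $|Pe_j|>\eta$, and *light* otherwise. Since $\sum_j|Pe_j|^2\le mn$, the number $N_1$ of heavy indices is at most $mn/\eta^2=N/128$.

Suppose $N_1>0$. For a uniformly chosen heavy index, (EC.2) gives $\mathbb E_0\mu_j^2\le2m/N_1$. By Lemma EC.1(a), the heavy indices contribute to (EC.1) at most
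$$\frac{N_1}N\,\ell\Big(\rho,\frac{N_1}{2m}\Big)\le\sqrt{\frac{2N_1}N}\,\ell(\rho,n')\le\frac{\ell(\rho,n')}8.$$

For a light index, replace $w_j$ by $\mathbb E_0[w_j\mid PY]$. This has the law of $w_{\rho|Pe_j|}$, so its second moment is at most $\sinh(\eta^2\rho^2)\le\eta^2\rho^2e^{\eta^2\rho^2}$. By Cauchy–Schwarz, (EC.2) and Lemma EC.1(d), the light indices contribute at most
$$\frac{\sqrt2\,\eta\rho\,e^{\eta^2\rho^2/2}}{\sqrt{n'}}\le\frac{\ell(\rho,n')}8.$$

The table's score is therefore at most $\ell(\rho,n')/4$. For some $(j,\sigma)$, the normalized loss is at least
$$\frac{\ell(\rho,n')}8\ge\frac18\sqrt{\frac n{n'}}\,\ell(\rho,n)\ge10^{-4}\,v(\rho,n).$$

If $\rho^2>2\ln n'$, use the same instance with signal $\rho_0=\sqrt{2\ln n'}$. Lemma EC.1(d) gives $\ell(\rho_0,n')\ge0.4$, so the loss is at least $0.05$. This suffices because $v\le1$. $\square$

**Proof of Theorem 3.** For the upper bound, use Theorem 1(c) with $\varepsilon=1/\rho$ and $H=\rho^2$. Then
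$$\ln(\varepsilon^2n_*)=\rho^2/2-x\rho+o(\rho),$$
so the bound tends to $\Phi(x)$. By the monotonicity in Lemma EC.1(b), it also covers smaller signals.

For the lower bound, take $N=\lceil\rho^4(G+1)\rceil$ units with variance one, one candidate per unit, and $K=1$. Then $\sqrt{2\ln N}=\rho-x+o(1)$, and the selectivity $\ln N$ is eventually below $\rho^2$. Let $\theta=\rho e_j$, where $e_j$ is now a coordinate vector. Normalized effectiveness is the probability of treating candidate $j$.

Treating the unit with the largest estimate succeeds with probability at least
$$\Phi(\rho-\sqrt{2\ln N})-N\Phi(-\sqrt{2\ln N})\longrightarrow\Phi(x).$$

Now fix a table, and let $P$ be the random projection onto its row weights. By the chain rule, the divergence of the table's law under $\theta=0$ from its law under $\rho e_j$ is
$$\frac{\rho^2}2\Big(\frac1N+\mathbb E_0|Pe_j|^2\Big).$$
Its average over $j$ is at most $\rho^2(G+1)/(2N)\le1/(2\rho^2)$. Under $\theta=0$, the probability of treating $j$ averages to $1/N$. By Pinsker's and Jensen's inequalities, any table-based rule has average success probability at most $1/N+1/(2\rho)$, which tends to zero. $\square$

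**Proof of Theorem 4.** Assume $G<\dim V^\perp$. Condition on $y_0$, suppress it from the notation, and work in $V^\perp$. We have $\|\hat p\|_u^2=Q$, $\|p_y\|_u^2\le Q$ and $\|x\|_{\rm TV}\le\frac12\|x\|_u$. Define
$$F(y)=\mathbb E\,p_{y+\sqrt{1-t}\,\xi},\qquad A(y)a=\mathbb E\big[\langle a,\xi\rangle\,p_{y+\sqrt{1-t}\,\xi}\big].$$
Differentiating the Gaussian density gives $\partial_aF(y)=\rho_1A(y)a$. By Bessel's inequality, $\sum_i\|A(y)e_i\|_u^2\le Q$ for every orthonormal basis $(e_i)$. Hence the positive semidefinite matrix $M$ defined by
$$\langle a,Ma\rangle=\mathbb E\|A(\sqrt t\,\xi_0)a\|_u^2$$
has trace at most $Q$.

Each matrix averaged in Step 3 has mean $M$ and expected squared Frobenius norm at most $Q^2S^2$. Their average $\hat M$ thus satisfies $\mathbb E\|\hat M-M\|_{\rm op}\le Q/(2(G+1))$. Let $P$ project onto the selected eigenvectors. By Weyl's inequality, every unit vector $a$ with $Pa=0$ satisfies
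$$\langle a,Ma\rangle\le\frac Q{G+1}+2\|\hat M-M\|_{\rm op}.$$

Write $\theta_1-P\theta_1=\beta a$ with $a$ such a vector and $0\le\beta\le\bar\rho$. For a fresh $\xi_0$, put $D=\|A(\sqrt t\,\xi_0)a\|_u/\sqrt Q$. Then $0\le D\le1$. Averaging also over the simulation, $\mathbb ED^2\le2/(G+1)$.

The raw and synthetic residuals are standard Gaussians with means $\theta_1$ and $P\theta_1$. For $s\in[0,1]$, let $L_s$ be the likelihood ratio that shifts $\xi_0$ by $(P\theta_1+s\beta a)/\sqrt t$. This shift has length at most $\bar\rho/\sqrt t=\rho_1$. Given $P$,
$$\mathbb EF(\sqrt t\,\xi_0+\theta_1)-\mathbb EF(\sqrt t\,\xi_0+P\theta_1)=\rho_1\beta\int_0^1\mathbb E\big[L_s\,A(\sqrt t\,\xi_0)a\big]\,ds.$$
Therefore
$$\operatorname{gap}(\theta)\le\tfrac12\sqrt Q\,\rho_1^2\int_0^1\mathbb E[L_sD]\,ds.$$

Apply Lemma EC.1(b) with threshold $\exp(\rho_1^2/2+\rho_1\sqrt{2\ln(1/\eta)})$. The tail term is at most $\Phi(-\sqrt{2\ln(1/\eta)})\le\eta$. The other term is at most $\eta$ by the condition on $G$. So the gap is at most $\sqrt Q\,\rho_1^2\eta=\varepsilon$. $\square$

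## EC.3. Proofs for Sections 4 and 5

Below, $A$ denotes a set of reader–candidate pairs. A *release* is a Markov kernel from raw to synthetic datasets.

**Lemma EC.3.** *Let $\{P_\theta\}$ be totally bounded in total variation, and let $\mathcal S$ be a convex set of releases. Suppose that for every finitely supported prior on pairs $(\theta,A)$, some release in $\mathcal S$ has $\mathbb E[p_Y(A)-p_{\tilde Y}(A)]\le\varepsilon$. Then $\inf_{\mathcal S}\sup_\theta\operatorname{gap}(\theta)\le\varepsilon$.*

*Proof.* For each release, the gap is 2-Lipschitz in $P_\theta$ with respect to total variation. So it suffices to treat a finite family. The vectors with coordinates $\mathbb E_\theta[p_Y(A)-p_{\tilde Y}(A)]$, indexed by $(\theta,A)$, then form a convex set in finite dimensions. The largest coordinate of such a vector is the largest gap.

Suppose this set misses the open orthant in which all coordinates are below some $\varepsilon'>\varepsilon$. A separating hyperplane then gives a prior under which every release has value at least $\varepsilon'$. This contradicts the hypothesis. $\square$

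Let $\mathcal P$ be the closure of $\{p_y\}$. It is compact, and its members satisfy (1). For each tuple $(A_1,\dots,A_k)$, fix a maximizer $\hat q\in\mathcal P$ of $\sum_iq(A_i)$. For a law $\nu$ on sets, put $f_\nu(q)=\mathbb E_{A\sim\nu}\,q(A)$. Call $\max_{\mathcal P}f_\nu-f_\nu(q)\in[0,1]$ the *shortfall* of $q$ under $\nu$.

**Lemma EC.4.** *If $A_1,\dots,A_k$ are i.i.d. with law $\nu$, the expected shortfall of $\hat q$ is at most $\sqrt{H/(2k)}$.*

*Proof.* Put $X_j=\frac1k\sum_i\mathbb 1\{j\in A_i\}-\nu(j\in A)$, and let $q^*$ maximize $f_\nu$. The shortfall is at most $\sum_j(\hat q_j-q_j^*)X_j$, and the $q^*$ term has mean zero.

Hoeffding's lemma gives $\mathbb Ee^{\lambda X_j}\le e^{\lambda^2/(8k)}$. By (1) and the variational formula for relative entropy,
$$\lambda\sum_j\hat q_jX_j\le H+\ln\sum_ju_je^{\lambda X_j}.$$
Take expectations, apply Jensen's inequality and set $\lambda=\sqrt{8kH}$. $\square$

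**Proof of Theorem 5.** (a) The releases given by $b$-bit codes form a convex set, since the seed can choose among codes. By Lemma EC.3, we may fix a prior on $(\theta,A)$. Let $\nu$ be the law of $A$, let $\nu_y$ be its posterior, and put $\kappa(y)=\mathrm{KL}(\nu_y\|\nu)$. Then
$$\mathbb E\kappa(Y)=I(A;Y)\le I(\theta;Y)\le\mathcal I.$$

Generate the $2^b$ library entries independently. For each entry, draw $k$ uniformly from $\{1,\dots,b\}$, draw a tuple from $\nu^{\otimes k}$, and store its $\hat q$. On seeing $y$, the study publishes the index of an entry with least shortfall under $\nu_y$.

Only finitely many $\hat q$ can occur, and each is a limit of distributions $p_{y'}$. We may therefore store actual datasets at an arbitrarily small extra cost. Apart from this cost, $\mathbb E[p_Y(A)-p_{\tilde Y}(A)]$ is at most the expected shortfall, because $p_Y\in\mathcal P$.

Fix $y$, write $\kappa=\kappa(y)$, and put $k=\lfloor b/(8(1+\kappa))\rfloor$. If $k=0$, the shortfall is at most $1\le\sqrt{8(1+\kappa)/b}$.

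If $k\ge1$, then $b\ge8$ and $k\ge b/(16(1+\kappa))$. Let $E$ be the set of $k$-tuples whose $\hat q$ has shortfall at most $\sqrt{2H/k}$ under $\nu_y$. Lemma EC.4 and Markov's inequality give $\nu_y^{\otimes k}(E)\ge1/2$. By data processing,
$$k\kappa\ge\tfrac12\ln\frac1{\nu^{\otimes k}(E)}-\ln2,$$
so $\nu^{\otimes k}(E)\ge e^{-2k\kappa}/4\ge e^{-b/4}/4$. The probability that no library entry comes from $E$ is thus at most
$$\exp\Big(-\frac{2^be^{-b/4}}{4b}\Big)\le4b\,e^{b/4}2^{-b}\le\frac3{\sqrt b}.$$
The last step holds at $b=8$, and $b^{3/2}e^{b/4}2^{-b}$ decreases for $b\ge8$.

In both cases, the expected shortfall given $y$ is at most
$$(\sqrt{32}+3)\sqrt{\max(H,1)(1+\kappa)/b}.$$
Apply Jensen's inequality and Lemma EC.3. Since $\sqrt{32}+3<9$, the approximation errors are absorbed.

(b) Take $n=25b$ pairs of units with variance one, one candidate per unit, and $K=n$. Put $s=\min(1,\rho/\sqrt n)$. The two effects in pair $i$ are $\pm s\sigma_i/\sqrt2$, where the $\sigma_i$ are independent uniform signs. Then $|\theta|\le\rho$. The scaled differences $Z_i\sim N(s\sigma_i,1)$ are sufficient.

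Let $d_i\in\{-1,0,1\}$ be the difference between the two treatment indicators in pair $i$. Normalized effectiveness is $\frac1{2n}\sum_i\sigma_id_i$. With raw data, take $d_i=\operatorname{sign}Z_i$. By concavity, $\mathbb E[\sigma_id_i]=2\Phi(s)-1\ge0.68s$.

For a message-based rule, condition on all randomization. The vector $d$ then takes at most $2^b$ values, and
$$\mathbb E\sum_i\sigma_id_i=\mathbb E\sum_id_i\tanh(sZ_i).$$
The variables $\tanh(sZ_i)$ are independent and symmetric, and
$$\mathbb Ee^{\lambda\tanh(sZ_i)}\le\mathbb E\cosh(\lambda sZ_i)\le e^{\lambda^2s^2}.$$
The sub-Gaussian maximal inequality bounds the expected sum by $2s\sqrt{nb\ln2}\le0.334\,sn$. The average normalized loss is therefore at least $0.17s\ge\frac1{30}\min(1,\rho/\sqrt b)$. $\square$

**Proof of Theorem 6.** (a) The sample space is finite, so there are finitely many verdicts. Apply Lemma EC.2 to this family. For a product law $P$, $\ln L$ is a sum over records, so each $\mathbb 1\{L>z\}$ is a verdict. Write
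$$L=(L-t)_++\int_0^t\mathbb 1\{L>z\}\,dz$$
and substitute into $\operatorname{gap}(P)=\|\mathbb E_0[L(p_Y-\bar p)]\|_{\rm TV}$.

The first term contributes at most $\mathbb E_0(L-t)_+\le P(L>t)$. Each indicator contributes at most $\sqrt{P_0(L>z)/n_*}\le(zn_*)^{-1/2}$. Integrating over $z$ gives $2\sqrt{t/n_*}=\sqrt{2Ht/(G+1)}$.

(b) Given the blinded records, the labels $a_s\in\{\pm1\}$ are independent. The conditional mean $\eta_s$ of $a_s$ depends only on blinded record $s$. Apply (a) conditionally, with $P_0$ uniform on labels, and then average. The same bound holds, with $L=\prod_s(1+a_s\eta_s)$.

Unconditionally, $\ln L$ is a sum of i.i.d. terms and has mean $\mathcal I$. The inequality $x\ln^2x\le(x-1)^2$ and Pinsker's inequality give
$$\mathbb E\ln^2(1+a_s\eta_s)\le\mathbb E\eta_s^2\le2\,\mathbb E\ln(1+a_s\eta_s).$$
Hence $\operatorname{Var}(\ln L)\le2\mathcal I$. Take $t=\exp(\mathcal I+2\sqrt{\mathcal I/\varepsilon})$. Chebyshev's inequality gives $P(L>t)\le\varepsilon/2$. The condition on $G$ makes the second term at most $\varepsilon/2$. $\square$

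**Proof of Theorem 7.** On a finite sample space, the $\alpha$-private releases form a compact convex set, and every family of laws is totally bounded. By Lemma EC.3, we may fix a prior on $(P,A)$.

Changing one record multiplies every likelihood ratio $dP/dP_0$ by a factor in $[e^{-2\tau},e^{2\tau}]$. It therefore changes each posterior probability of $A$ by a factor of at most $e^{4\tau}$.

Put $k=\lfloor\alpha/(4\tau)\rfloor\ge\alpha/(8\tau)$. Draw $k$ independent sets from the posterior, and release a dataset $y'$ with $p_{y'}=\hat q$. Such a dataset exists because $\{p_y\}$ is finite. This release is $\alpha$-private. By Lemma EC.4,
$$\mathbb E[p_Y(A)-p_{\tilde Y}(A)]\le\sqrt{H/(2k)}\le2\sqrt{H\tau/\alpha}.$$
Lemma EC.3 and compactness complete the proof. $\square$
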